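# The shortest run for empirical Bayes Gibbs sampling with two-block samplers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Empirical Bayes Gibbs sampling estimates a hyperparameter from the output of the sampler. We determine how long the sampler must run. There are $p$ independent units with an exponential family prior and a locally identified hyperparameter. Each unit is updated by a two-block Gibbs sampler that has a warm start and a convergence rate no larger than a known $\rho<1$. Discarding a burn-in guarantees a bias below $p^{-1/2}$ after about $\log p/\{2\log(1/\rho)\}$ sweeps. We show that the exact threshold is
$$M^*=\frac{\mathrm{AGM}(1,\rho)}{\pi(1-\rho)}\,\log p,$$
where AGM is the arithmetic–geometric mean. With $(1+\varepsilon)M^*$ sweeps, an estimator that gives signed weights to the draws is asymptotically efficient. With $(1-\varepsilon)M^*$ sweeps, every adaptive procedure that sees the data only through the draws loses a power of $p$ in the worst case over such samplers, which may carry auxiliary variables. The ratio of $M^*$ to the burn-in length lies strictly between $2/\pi$ and $1$, and tends to $2/\pi$ as $\rho\to1$.

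*Keywords*: Burn-in; Data augmentation; Empirical Bayes; Minimax lower bound; Monte Carlo EM.

## 1. INTRODUCTION

The marginal likelihood of a hierarchical model is often hard to compute even when its Gibbs sampler is easy to run. Casella (2001) proposed estimating the hyperparameter from the sampler itself, by passing the draws to a Monte Carlo EM algorithm (Wei and Tanner, 1990). His convergence theorem says that the estimated posterior is consistent along some sequence of run lengths $M_p$ that grows with the number of units $p$. It takes a consistent hyperparameter estimate as given, and does not say how many sweeps are needed to produce one with the accuracy of maximum likelihood.

His analysis of the ulcer trials shows where the difficulty lies. Each medical center has two success probabilities, which the sampler updates in turn. One run therefore consists of $p$ independent two-block chains, and the M-step averages over all of them. Averaging reduces the simulation noise to order $p^{-1/2}$, but it does nothing to the bias left by the starting values. The run must last until this bias, too, is below $p^{-1/2}$.

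The usual remedy is a burn-in of logarithmic length. Glynn and Heidelberger (1991) analysed it for replicated simulations, and Hajivassiliou and McFadden (1998) for likelihood scores simulated by one Gibbs chain per observation. These are the closest earlier results that we know; see also the review by Margossian and Gelman (2023). Fort and Moulines (2003), Atchadé (2011) and Frazier *et al.* (2026) prove convergence of particular simulation-based algorithms for maximum likelihood. Our question is what the best possible use of the draws can achieve.

We find that the burn-in bound can be improved for every convergence rate $\rho$. Exponentially small weights on the draws that would have been discarded increase the exponential rate at which the bias decays, at no first-order cost in variance. We compute the best rate in closed form. We then show that no procedure based on the draws, however nonlinear or adaptive, has a shorter worst-case run length.

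Several of our tools are borrowed. Cancelling the transient of a linear iteration with a polynomial is Chebyshev acceleration (Golub and Varga, 1961). Versions with constrained coefficients were studied by Scieur *et al.* (2020) and Barré *et al.* (2022). The equilibrium measure in Appendix A.1 is the classical one for Zolotarev's problem (see Beckermann and Townsend, 2017). The duality between linear estimators and least favourable perturbations follows Donoho (1994), and Polyanskiy *et al.* (2017) combined it with complex analysis in another estimation problem. To our knowledge, the exact exponent, its attainment by an efficient estimator, and the matching lower bound for Gibbs samplers are new.

Section 2 gives the model and the two theorems. Section 3 describes the weights and the algorithm, Section 4 evaluates the gain, and Section 5 discusses the scope of the results. The proofs are in Appendix A.

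## 2. THE RUN LENGTH OF THE SAMPLER

We consider the hierarchy
$$X_i\sim f(x|\theta_i),\qquad \theta_i\sim\pi(\theta|\psi)=\exp\{\psi'T(\theta)-\kappa(\psi)\},\qquad i=1,\ldots,p, \tag{1}$$
with independent units. The prior density is taken with respect to a fixed measure, $\psi\in\mathbb R^d$, and $T$ has a nonsingular covariance matrix. As in the ulcer model, $f$ is free of $\psi$ and the units share no other parameter.

Let $\Psi$ be a closed ball with center $\psi_0$ and radius $r$, such that the concentric closed ball of radius $2r$ lies in the interior of the natural parameter space. The true value $\psi^*$ satisfies $|\psi^*-\psi_0|\le r/2$. Write $m(x|\psi)$ for the marginal density, and define the score, its mean and the information by
$$S(\psi|x)=E(T|x,\psi)-\nabla\kappa(\psi),\qquad G(\psi)=E_{\psi^*}S(\psi|X),\qquad I=\mathrm{var}_{\psi^*}S(\psi^*|X).$$

The sampler for one unit has two blocks $U$ and $V$, and $\theta$ is a function of $(U,V)$. The blocks may include auxiliary variables, whose distribution given $(\theta,x)$ is free of $\psi$. Starting from $V^{(0)}\sim\nu_x$, update $t$ draws
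$$U^{(t)}\sim\pi(u|V^{(t-1)},x,\psi),\qquad V^{(t)}\sim\pi(v|U^{(t)},x,\psi), \tag{2}$$
and reports $\theta^{(t)}$.

Let $\pi_V$ be the posterior of $V$ given $(x,\psi)$. The transition operator $P$ of the $V$ chain is self-adjoint and nonnegative on $L^2(\pi_V)$. Its norm on functions of mean zero is the *rate* of the sampler, and equals
$$\sup_\phi\ \mathrm{var}\,E\{\phi(V)|U\}\big/\mathrm{var}\,\phi(V)$$
(Liu *et al.*, 1994).

For $0<\rho<1$ and $L\ge1$, let $\mathcal C(\rho,L)$ be the class of all choices of $f$, sampler and $\psi^*$ such that, for every $\psi\in\Psi$,

(i) the rate is at most $\rho$ for every $x$;

(ii) the start is warm on average: $E_{\psi^*}\int(d\nu_X/d\pi_V)^2\,d\pi_V\le L$;

(iii) the hyperparameter is identified by the score: $|G(\psi)|\ge|\psi-\psi^*|/L$.

A *procedure* knows the prior family, $\Psi$ and $\rho$, and sees the data only through the reported draws. It has one or more chains for each unit, started independently given the data. In one *sweep* it may update each chain once, at a value in $\Psi$ of its choice. The values may differ between chains, and may depend on all earlier draws and on external randomization. At the end the procedure returns an estimate $\hat\psi$.

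For model (1), Casella's Monte Carlo EM algorithm and its importance sampling version are both procedures in this sense, because $f$ cancels from their M-steps.

Put $k=(1-\rho)/(1+\rho)$, let $K=\int_0^1\{(1-u^2)(1-k^2u^2)\}^{-1/2}du$ be the complete elliptic integral, and define
$$\gamma(\rho)=2kK=\frac{\pi(1-\rho)}{2\,\mathrm{AGM}(1,\rho)},\qquad M^*=\frac{\log p}{2\gamma(\rho)}. \tag{3}$$
The second form of $\gamma$ follows from Gauss's formula $K=\pi/\{2\,\mathrm{AGM}(1+k,1-k)\}$ (Borwein and Borwein, 1987).

**THEOREM 1** For every $\varepsilon>0$ there is a procedure, using one chain per unit and at most $(1+\varepsilon)M^*$ sweeps for large $p$, such that
$$\hat\psi-\psi^*=I^{-1}\frac1p\sum_{i=1}^pS(\psi^*|X_i)+o_P(p^{-1/2}) \tag{4}$$
uniformly over $\mathcal C(\rho,L)$.

Expansion (4) is that of an efficient estimator computed from the data themselves.

**THEOREM 2** Fix any prior family in (1) and any interior point $\psi_0$. There are $r_0>0$ and $L_0<\infty$ such that the following holds when $r\le r_0$ and $L\ge L_0$. For every $\rho,\varepsilon\in(0,1)$ there is a $\zeta>0$ such that every sequence of procedures using at most $p^\zeta$ chains per unit and at most $(1-\varepsilon)M^*$ sweeps satisfies
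$$\sup_{\mathcal C(\rho,L)}\Pr\big(|\hat\psi-\psi^*|>p^{-1/2+\zeta}\big)\to1\qquad\text{as }p\to\infty.$$

Thus $M^*$ is the threshold both for the root-$p$ rate and for full efficiency. The lower bound also holds if the auxiliary variables are reported; see the remark in Appendix A.3.

## 3. IMPLEMENTATION

Suppose that a unit is updated $M$ times at a fixed $\psi$. For real weights $w_t$ that sum to one, estimate its score by
$$Z=\sum_{t=1}^Mw_tT(\theta^{(t)})-\nabla\kappa(\psi),\qquad\text{and put}\quad W(z)=\sum_{t=1}^Mw_tz^{t-1}. \tag{5}$$
By Lemma A.4, the bias of $Z$ is at most a constant times
$$\|W\|_\rho=\max_{0\le\lambda\le\rho}|W(\lambda)|.$$

For equal weights this is of order $1/M$. For any nonnegative weights it is at least $\rho^{M-1}$, which leads to the burn-in length $\log p/\{2\log(1/\rho)\}$. Chebyshev weights make it much smaller, but they are exponentially large and amplify the noise. We use instead the solution of the convex program
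$$\beta_M=\min\Big\{\|W\|_\rho:\ \sum w_t=1,\ \ \sum|w_t|\le2,\ \ \sum w_t^2\le M^{-1/2}\Big\}. \tag{6}$$

**PROPOSITION 1** As $M\to\infty$, $\ M^{-1}\log\beta_M\to-\gamma(\rho)$.

Weights alone do not give Theorem 1. There is time for only one long run, and it must start before $\psi^*$ is known accurately. We therefore run nearly all units at a rough pilot value, and use a vanishing fraction of them to learn how the mean score varies nearby.

**Algorithm** Put $b=\min(\varepsilon,1/d)/48$, $h=p^{-b}$ and $q=\lceil1/b\rceil$.

1. Take an $h^3$-net of $\Psi$ with $O(h^{-3d})$ points. Give each point $\psi$ its own $\lfloor p^{1/2}\rfloor$ units, run them at $\psi$ for $M_1=\lfloor\varepsilon M^*/4\rfloor$ sweeps, and average $T(\theta^{(M_1)})-\nabla\kappa(\psi)$ over them. Let $\tilde\psi$ be the point whose average has the smallest norm.
2. Divide the unused units among the nodes $\tilde\psi+hn$, $n\in\{0,\ldots,q\}^d$. Each node with $n\ne0$ receives $\lfloor ph\rfloor$ units, and $\tilde\psi$ receives the rest. (If a node lies outside $\Psi$, stop and return $\tilde\psi$.)
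3. Run these units at their nodes for $M_2=\lceil(1+\varepsilon/2)M^*\rceil$ sweeps. At each node, average the estimates (5), using the weights from (6).
4. Interpolate the averages by a polynomial $\hat G$ of degree at most $q$ in each coordinate. Return a minimizer $\hat\psi$ of $|\hat G(\psi)|$ over $|\psi-\tilde\psi|\le2h^2$.

The sampler itself is unchanged, and the weights depend only on $M_2$ and $\rho$.

## 4. PRACTICE

The ratio of $M^*$ to the burn-in length is $\log(1/\rho)/\gamma(\rho)$. To bound it, compare the series
$$\log\frac1\rho=2\sum_{n\ge0}\frac{k^{2n+1}}{2n+1},\qquad \gamma(\rho)=\pi\sum_{n\ge0}\binom{2n}{n}^2\frac{k^{2n+1}}{16^n}.$$
By Wallis's product, $(2n+1)\binom{2n}{n}^2/16^n$ decreases from $1$ to $2/\pi$. Hence
$$\frac2\pi<\frac{\log(1/\rho)}{\gamma(\rho)}<1, \tag{7}$$
and the ratio tends to $2/\pi$ as $\rho\to1$. The table gives the two run lengths as multiples of $\log p$.

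| $\rho$ | Burn-in | Optimal | Ratio |
|---|---|---|---|
| 0.01 | 0.109 | 0.084 | 0.776 |
| 0.1 | 0.217 | 0.150 | 0.692 |
| 0.5 | 0.721 | 0.464 | 0.643 |
| 0.9 | 4.75 | 3.02 | 0.637 |
| 0.99 | 49.7 | 31.7 | 0.637 |

About a third of the run can be saved even for a rapidly mixing sampler. These figures are limits as $p\to\infty$. The constants in the algorithm were chosen to simplify the proof, and we make no claim about a study as small as the 39 ulcer trials.

## 5. DISCUSSION

### 5.1 *Inference*

By (4), $\hat\psi$ has the usual normal limit with covariance $I^{-1}/p$. To first order, confidence sets for $\psi$, and the envelopes of posterior densities built from them, need no allowance for simulation error in $\hat\psi$. A final run to evaluate the posterior density of a particular unit is a separate cost, which we have not counted.

### 5.2 *Computation*

Our cost is the number of successive sweeps. It is proportional to the total work when every unit is updated at every sweep, as in Casella's algorithm. Theorem 2 does not bound the total work of schemes whose chains have very unequal lengths.

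The algorithm needs an upper bound $\rho$ on the rate. The same information is needed to justify a burn-in of a given length.

### 5.3 *Alternatives*

Theorem 2 is a worst-case statement. Its samplers have Gaussian auxiliary variables whose number may grow with $p$, and a particular sampler, such as the one for the ulcer data, may allow shorter runs.

The theorem also assumes that the sampler is used as it stands. Coupled chains (Jacob *et al.*, 2020) and accelerated Gaussian samplers (Fox and Parker, 2017) work on the transition mechanism, and are outside its scope. Any guarantee better than $M^*$ must use further access of this kind, more chains than the theorem allows, or information beyond conditions (i)–(iii).

## APPENDIX A

### A.1 *The extremal problem*

The map $y=(1-z)/(1+z)$ takes the unit disc to the right half-plane, the interval $[0,\rho]$ to $[k,1]$, and $z=1$ to $y=0$. Define a finite measure on $[k,1]$ and its potential by
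$$\mu(du)=\frac{du}{\sqrt{(u^2-k^2)(1-u^2)}},\qquad Q(y)=\int\log\Big|\frac{y+u}{y-u}\Big|\,\mu(du).$$

**LEMMA A.1** The function $Q$ is continuous, is harmonic in the right half-plane off $[k,1]$, and vanishes on the imaginary axis and at infinity. Moreover,
$$Q=\pi K\ \text{ on }[k,1],\qquad \int\frac{\mu(du)}u=\frac\pi{2k},\qquad Q(y)=\frac\pi k\,\mathrm{Re}\,y+O(|y|^3)\ \text{ as }y\to0.$$

*Proof.* Continuity follows from Hölder's inequality, since the density of $\mu$ is in $L^{3/2}$. The other claims in the first sentence follow from the form of the kernel. For $0\le y<k$, the substitution $s=u^2$ gives
$$Q'(y)=\int\frac{2u\,\mu(du)}{u^2-y^2}=\int_{k^2}^1\frac{ds}{(s-y^2)\sqrt{(s-k^2)(1-s)}}=\frac{\pi}{\sqrt{(k^2-y^2)(1-y^2)}}.$$
Near $0$, $Q$ is the real part of an odd analytic function, so setting $y=0$ gives the last two formulas. Integrating over $[0,k]$ gives $Q(k)=\pi K$.

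By analytic continuation, $Q$ in the open first quadrant is the real part of a primitive of the right side above. That side has purely imaginary boundary values on $(k,1)$. Hence $Q$ is constant on $[k,1]$. $\square$

**LEMMA A.2** Let $0<\gamma_1<\gamma(\rho)$. For all large $M$ there are weights with $\sum w_t=1$, $\sum|w_t|=1+o(1)$, $\sum w_t^2=O(1/M)$ and $\|W\|_\rho\le e^{-\gamma_1M}$.

*Proof.* Fix $\gamma_2\in(\gamma_1,\gamma(\rho))$ and $\sigma>0$ with $\gamma_2/(1+3\sigma)>\gamma_1$.

*Step 1: a rational function that is small on $[0,\rho]$.* Let $|\mu|$ be the mass of $\mu$, let $u_j$ be the $j/n$ quantile of $\mu/|\mu|$, and put $z_j=(1-u_j)/(1+u_j)\in[0,\rho]$. Define
$$B_0(z)=\prod_{j=1}^n\frac{z-z_j}{1-z_jz},\qquad \tau=B_0'(1)=\sum_j\frac{1+z_j}{1-z_j}=\sum_j\frac1{u_j}.$$
Then $|B_0|=1$ on the unit circle, and $-\log|B_0(z)|=\sum_j\log|(y+u_j)/(y-u_j)|$.

If the kernel is truncated above at a fixed level, it is continuous on $[k,1]^2$, so its average over the $u_j$ converges uniformly in $y$. As the level increases, the limits increase to $\pi K/|\mu|$, uniformly by Dini's theorem. Therefore
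$$\liminf_{n\to\infty}\Big(-\frac1n\log\|B_0\|_\rho\Big)\ge\frac{\pi K}{|\mu|},\qquad \frac\tau n\to\frac{\pi}{2k|\mu|}.$$
The ratio of the two right sides is $2kK=\gamma(\rho)$. We can thus fix $n$ so that $\|B_0\|_\rho\le e^{-\gamma_2\tau}$.

*Step 2: its powers are nearly polynomials.* Put
$$\ell=\Big\lfloor\frac M{(1+3\sigma)\tau}\Big\rfloor,\qquad N=\lceil(1+2\sigma)\ell\tau\rceil,\qquad B(z)=B_0(z)^\ell=\sum_{t\ge0}b_tz^t.$$
Then $M-N$ is of order $M$. The identity
$$\Big|\frac{z-z_j}{1-z_jz}\Big|^2=1+\frac{(|z|^2-1)(1-z_j^2)}{|1-z_jz|^2}$$
shows that, for $1<R<1/\rho$, the maximum of $|B_0|$ on $|z|=R$ is $B_0(R)$. Since $B_0(1)=1$ and $B_0'(1)=\tau$, we can fix such an $R$ with $B_0(R)\le R^{(1+\sigma)\tau}$. Cauchy's estimate gives $|b_t|\le R^{(1+\sigma)\ell\tau-t}$. Hence
$$\delta=\sum_{t>N}|b_t|=O(R^{-\sigma\ell\tau}),$$
which is exponentially small in $M$.

*Step 3: correcting the burn-in weights.* Work in the Hardy space $H^2$ of power series with real, square-summable coefficients. Let $\Pi$ be the orthogonal projection onto $(BH^2)^\perp$, and let $\Pi_N$ be the orthogonal projection onto $z^NH^2$.

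For $\phi\in H^2$ we have $z^N\phi=B\cdot(z^N\bar B)\phi$ on the unit circle. There $z^N\bar B=\sum_tb_tz^{N-t}$ is uniformly within $\delta$ of a polynomial. So $z^N\phi$ is within $\delta\|\phi\|$ of $BH^2$, that is, $\|\Pi\Pi_N\|\le\delta$.

Let $W_0(z)=(z^N+\cdots+z^{M-1})/(M-N)$, which represents the plain average after a burn-in of $N$ sweeps. Then $\|\Pi W_0\|\le\delta$. On the range of $\Pi$, the operator $\Pi(1-\Pi_N)\Pi$ differs from the identity by at most $\delta^2$ in norm. For large $M$ there is therefore a $\phi$ in that range with
$$\Pi(1-\Pi_N)\phi=\Pi W_0,\qquad\|\phi\|\le2\delta.$$

The polynomial $W_1=W_0-(1-\Pi_N)\phi$ has degree less than $M$ and belongs to $BH^2$. The coefficients of the correction have absolute sum at most $2\delta\sqrt M=o(1)$. In particular $W_1(1)\to1$, and $|W_1|\le2$ on the unit circle. The maximum principle, applied to $W_1/B$, gives
$$\|W_1\|_\rho\le2\|B\|_\rho\le2e^{-\gamma_2\ell\tau}.$$
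By the choice of $\sigma$, the polynomial $W=W_1/W_1(1)$ has all the stated properties for large $M$. $\square$

**LEMMA A.3** Let $\gamma_1>\gamma(\rho)$. There is an $\eta>0$ such that, for all $M$ and all real $w_1,\ldots,w_M$,
$$|W(1)|\le e^{-\eta M}\sum|w_t|+e^{\gamma_1M}\|W\|_\rho. \tag{8}$$
Consequently there are finitely many $\lambda_j\in[0,\rho]$ and nonzero real $c_j$ such that, with $0^0=1$,
$$\sum_j|c_j|\le e^{\gamma_1M},\qquad\Big|1-\sum_jc_j\lambda_j^{t-1}\Big|\le e^{-\eta M}\quad(t=1,\ldots,M). \tag{9}$$

*Proof.* Assume $W\ne0$. Let $\alpha=\max_{|z|=1}|W(z)|$, $\beta=\|W\|_\rho$ and $\omega=Q/(\pi K)$. Lemma A.1 and the maximum principle on the disc slit along $[0,\rho]$ give
$$\log|W(z)|\le\log\alpha-\omega(y)\log(\alpha/\beta)\qquad(\mathrm{Re}\,y\ge0).$$
The maximum principle for $W(z)/z^M$ outside the disc gives
$$\log|W(z)|\le\log\alpha+M\log|z|\qquad(\mathrm{Re}\,y<0).$$

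Average these bounds over the circle $|y|=s<k$. By subharmonicity the average is at least $\log|W(1)|$, so
$$\log|W(1)|\le\log\alpha-A_s\log(\alpha/\beta)+MD_s.$$
Here $A_s$ and $D_s$ are the averages over the circle of $\omega\,1\{\mathrm{Re}\,y>0\}$ and $\log|z|\,1\{\mathrm{Re}\,y<0\}$. Near zero, $\omega(y)=\mathrm{Re}\,y/(kK)+O(|y|^3)$ and $\log|z|=-2\,\mathrm{Re}\,y+O(|y|^3)$. Thus, as $s\to0$,
$$A_s\sim\frac s{\pi kK},\qquad D_s\sim\frac{2s}\pi,\qquad \frac{D_s}{A_s}\to\gamma(\rho).$$

Fix $s$ with $0<A_s<1$ and $D_s<\gamma_1A_s$, and put $\eta=(\gamma_1A_s-D_s)/(1-A_s)$. Then
$$|W(1)|\le(e^{-\eta M}\alpha)^{1-A_s}(e^{\gamma_1M}\beta)^{A_s}\le e^{-\eta M}\alpha+e^{\gamma_1M}\beta.$$
Since $\alpha\le\sum|w_t|$, this proves (8).

The right side of (8) is the support function of the compact convex set
$$e^{-\eta M}[-1,1]^M+e^{\gamma_1M}\,\mathrm{conv}\{\pm(1,\lambda,\ldots,\lambda^{M-1}):0\le\lambda\le\rho\}.$$
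By the separation theorem, this set contains $(1,\ldots,1)$, which is (9). $\square$

*Proof of Proposition 1.* The weights of Lemma A.2 are feasible in (6) for large $M$, which gives the upper bound on $\beta_M$. For each $\gamma_1>\gamma(\rho)$, inequality (8) gives $1\le2e^{-\eta M}+e^{\gamma_1M}\beta_M$, which gives the lower bound. $\square$

### A.2 *Efficiency of the algorithm*

In this section all constants and order symbols are uniform over $\mathcal C(\rho,L)$ and $\psi\in\Psi$.

We first bound moments. By Jensen's inequality,
$$\int\frac{m(x|\psi^*)^2}{m(x|\psi)}\le\int\frac{\pi(\theta|\psi^*)^2}{\pi(\theta|\psi)}=\exp\{\kappa(2\psi^*-\psi)-2\kappa(\psi^*)+\kappa(\psi)\}\le C,$$
because $|2\psi^*-\psi-\psi_0|\le2r$. The Cauchy–Schwarz inequality then gives, for each $j$,
$$E_{\psi^*}E(|T|^j\,|\,X,\psi)\le C\,(E_\psi|T|^{2j})^{1/2}\le C_j. \tag{10}$$

The derivatives of $E(T|x,\psi)$ in $\psi$ are posterior cumulants of $T$. By (10), $S(\psi|X)$ and each of its derivatives are bounded in $L^2$. It follows that $G$ has Taylor expansions of every order with uniform remainder bounds, and that
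$$E_{\psi^*}|S(\psi|X)-S(\psi^*|X)|^2\le C|\psi-\psi^*|^2. \tag{11}$$
Also $G(\psi^*)=0$ and $\nabla G(\psi^*)=E\,\mathrm{var}(T|X)-\mathrm{var}\,T=-I$. Condition (iii) then gives $\|I^{-1}\|\le L$.

**LEMMA A.4** Let $X\sim m(x|\psi^*)$, and run the chain at a fixed $\psi\in\Psi$. If $\sum w_t=1$ and $\sum|w_t|\le2$, the estimate (5) satisfies
$$|EZ-G(\psi)|\le C\|W\|_\rho,\qquad E|Z-S(\psi|X)|^2\le C\Big(\sum w_t^2\Big)^{1/3}.$$

*Proof.* Fix $x$. Let $\phi$ be a coordinate of $T-E(T|x,\psi)$, with posterior variance $\sigma_x^2$. The corresponding coordinate of $Z-S(\psi|x)$ is $D=\sum_tw_t\phi(\theta^{(t)})$.

The function $\tilde\phi(v)=E\{\phi(\theta^{(1)})|V^{(0)}=v\}$ has mean zero and norm at most $\sigma_x$ in $L^2(\pi_V)$. The Markov property gives
$$E(D|x)=\langle d\nu_x/d\pi_V,\ W(P)\tilde\phi\rangle.$$
On functions of mean zero, $P$ has spectrum in $[0,\rho]$. Hence $|E(D|x)|\le\|d\nu_x/d\pi_V\|\,\|W\|_\rho\,\sigma_x$. Averaging over $x$ and using (ii) and (10) proves the first bound.

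For the second bound, let $\|\cdot\|_j$ denote the $L^j$ norm when $X\sim m(x|\psi^*)$ and the chain starts from $\pi_V$. Given $x$, the covariance of $\phi(\theta^{(s)})$ and $\phi(\theta^{(t)})$ is then at most $\sigma_x^2\rho^{t-s-1}$ in absolute value, for $t>s$. So $\|D\|_2^2\le C\sum w_t^2$. Minkowski's inequality and (10) give $\|D\|_8\le C$. For the actual start, (ii) and Hölder's inequality yield
$$ED^2\le L^{1/2}\|D\|_4^2\le L^{1/2}\|D\|_2^{2/3}\|D\|_8^{4/3}\le C\Big(\sum w_t^2\Big)^{1/3}.\qquad\square$$

*Proof of Theorem 1.* For large $p$ we have $M_1+M_2\le(1+\varepsilon)M^*$. Step 1 uses $O(p^{1/2+3bd})=o(p)$ units, so the node $\tilde\psi$ in step 2 receives $p-o(p)$ units.

*The pilot.* Apply Lemma A.4 with $W(z)=z^{M_1-1}$. By (7), each average in step 1 has bias at most
$$C\rho^{M_1-1}\le Cp^{-\varepsilon/16}\le Ch^3.$$
By Chebyshev's inequality, the probability that any of these averages is more than $h^3$ from its mean is $O(h^{-3d-6}p^{-1/2})=o(1)$. Some point of the net has $|G|\le Ch^3$. Hence $|G(\tilde\psi)|\le Ch^3$ with probability tending to one, and (iii) gives
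$$|\tilde\psi-\psi^*|\le h^2$$
for large $p$. We condition on such a $\tilde\psi$. All nodes then lie in $\Psi$, and the remaining units are independent of $\tilde\psi$.

*The averages at the nodes.* By Proposition 1, $\beta_{M_2}=o(p^{-1/2})$. Write the average at node $n$ as $G(\tilde\psi+hn)+e_n$. For $n\ne0$, Lemma A.4 gives $e_n=O_P\{(ph)^{-1/2}\}$.

At the node $\tilde\psi$, the variables $Z_i-S(\psi^*|X_i)$ are independent, with mean $G(\tilde\psi)+o(p^{-1/2})$. Their variance is $o(1)$, by Lemma A.4 and (11). Since this node has $p-o(p)$ units,
$$e_0=\bar S+o_P(p^{-1/2}),\qquad\text{where }\ \bar S=\frac1p\sum_{i=1}^pS(\psi^*|X_i).$$

*Interpolation.* On the ball $|\psi-\tilde\psi|\le2h^2$, the Lagrange basis polynomial of node $0$ is $1+O(h)$, and all the others are $O(h)$. Interpolation reproduces the Taylor polynomial of $G$ of degree $q$. Uniformly on the ball, therefore,
$$\begin{aligned}\hat G(\psi)&=G(\psi)+O(h^{q+1})+\{1+O(h)\}e_0+O_P\{h(ph)^{-1/2}\}\\&=G(\psi)+\bar S+o_P(p^{-1/2}).\end{aligned} \tag{12}$$

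The point $\psi^*+I^{-1}\bar S$ lies in the ball with probability tending to one, and (12) shows that $\hat G$ is $o_P(p^{-1/2})$ there. The same is then true at the minimizer $\hat\psi$, so $G(\hat\psi)=-\bar S+o_P(p^{-1/2})$. Condition (iii) gives $\hat\psi-\psi^*=O_P(p^{-1/2})$. Expanding $G$ about $\psi^*$ now gives (4). $\square$

### A.3 *The lower bound*

A small change in $\psi^*$ can be represented as a small displacement of each observation. We construct auxiliary variables whose transient almost exactly cancels the effect of this displacement during the first $M$ updates.

*Proof of Theorem 2.*

*Step 1: the likelihood.* For a function $g(\theta)\in\mathbb R^d$ with $|g|\le1$, let
$$f(x|\theta)=e^{x'g(\theta)}/D(\theta),\qquad x\in[0,1]^d,$$
where $D(\theta)$ is the normalizing constant. To choose $g$, take a bounded truncation $g_0$ of $T$ for which $\mathrm{cov}_{\psi_0}(T,g_0)$ is nonsingular, and put $g=\xi g_0$ with $\xi>0$ small. Coordinatewise, $E(X|\theta)=\tfrac12+\xi g_0(\theta)/12+O(\xi^2)$. So for small $\xi$ the matrix
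$$\mathrm{cov}_{\psi_0}\{E(T|X),X\}=\mathrm{cov}_{\psi_0}\{T,E(X|\theta)\}$$
is nonsingular, and hence so is the information at $\psi_0$.

The density $m(x|\psi)$ is positive and smooth in $(x,\psi)$ on the closed cube. Thus $G$ is smooth in $(\psi,\psi^*)$, vanishes when $\psi=\psi^*$, and has a nonsingular $\psi$-derivative at $(\psi_0,\psi_0)$. Condition (iii) follows for $r\le r_0$ and $L\ge L_0$, with suitable $r_0$ and $L_0\ge2$.

Let $F_\psi$ be the map, formed from the successive conditional distribution functions, that takes $m(x|\psi)$ to the uniform distribution (Rosenblatt, 1952). It is a diffeomorphism of the cube and is smooth in $(x,\psi)$. Define the displacement
$$s(x)=x-F_{\psi_0}^{-1}\{F_{\psi^*}(x)\}.$$
Then $|s(x)|\le C|\psi^*-\psi_0|$. The map $x\mapsto x-s(x)$ is one-to-one and takes $m(x|\psi^*)$ to $m(x|\psi_0)$.

*Step 2: the constants.* By continuity of $\gamma$, choose $\rho'\in(0,\rho)$ and $\gamma_1>\gamma(\rho')$ with $(1-\varepsilon)\gamma_1<\gamma(\rho)$. Put $M=\lfloor(1-\varepsilon)M^*\rfloor$, and apply Lemma A.3 with $\rho'$ in place of $\rho$. For some $\zeta\in(0,1/6)$ and all large $p$, we obtain $\lambda_j\in[0,\rho']$ and $c_j\ne0$ such that
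$$c=\sum_j|c_j|\le p^{1/2-3\zeta},\qquad\Big|1-\sum_jc_j\lambda_j^{t-1}\Big|\le p^{-3\zeta}\quad(t=1,\ldots,M). \tag{13}$$

Fix $a\in(0,1/2]$ with $(1-\rho')e^{-4a^2}\ge1-\rho$. Put $a_j=a(|c_j|/c)^{1/2}$, so that $\sum a_j^2=a^2$. From now on we consider only true values with $|\psi^*-\psi_0|\le p^{-1/2+2\zeta}$.

*Step 3: the sampler.* Given $(\theta,x)$, introduce independent pairs of $d$-dimensional auxiliary variables
$$Y_j\sim N(0,I_d),\qquad V_j|Y_j\sim N\{a_jg(\theta)+\lambda_j^{1/2}Y_j,\ (1-\lambda_j)I_d\}.$$
The blocks are $U=(\theta,Y)$ and $V$. Start the $V_j$ independently from
$$V_j^{(0)}\sim N(o_j,I_d),\qquad o_j=-c_js(x)/a_j.$$
The combined offset $o=(o_j)$ has norm $|o|=c|s(x)|/a=O(p^{-\zeta})$.

We check (ii). The law $\pi_V$ is a mixture of normal laws with identity covariance and means of norm at most $a$. By convexity,
$$\int(d\nu_x/d\pi_V)^2\,d\pi_V\le\exp\{(|o|+a)^2\}\le2$$
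for large $p$.

Next we check (i). Fix $(x,\psi)$ and a square-integrable $\phi(V)$. Given $\theta$, the pair $(Y,V)$ is normal with squared canonical correlations $\lambda_j\le\rho'$. Expansion in Hermite polynomials gives
$$E\,\mathrm{var}(\phi|\theta,Y)\ge(1-\rho')\,E\,\mathrm{var}(\phi|\theta).$$
The chi-squared divergence between the laws of $V$ given two values $\theta$ and $\tilde\theta$ is at most $e^{4a^2}-1$. By the Cauchy–Schwarz inequality,
$$\{E(\phi|\theta)-E(\phi|\tilde\theta)\}^2\le(e^{4a^2}-1)\,\mathrm{var}(\phi|\tilde\theta).$$
Averaging over independent posterior draws $\theta$ and $\tilde\theta$ gives $\mathrm{var}\,\phi\le e^{4a^2}E\,\mathrm{var}(\phi|\theta)$. Together these bounds give $E\,\mathrm{var}(\phi|U)\ge(1-\rho)\,\mathrm{var}\,\phi$, which is (i). All the models constructed therefore belong to $\mathcal C(\rho,L)$ for large $p$.

*Step 4: the models are indistinguishable.* Integrate out $Y$. The $t$th update of a chain, made at any value $\psi$, first draws $\theta^{(t)}$ from the density proportional to
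$$\frac{\pi(\theta|\psi)}{D(\theta)}\exp\Big\{\Big(x+\sum_ja_jV_j^{(t-1)}\Big)'g(\theta)-\frac{a^2}2|g(\theta)|^2\Big\}. \tag{14}$$
It then draws, independently over $j$,
$$V_j^{(t)}\sim N\{\lambda_jV_j^{(t-1)}+(1-\lambda_j)a_jg(\theta^{(t)}),\ (1-\lambda_j^2)I_d\}. \tag{15}$$

Call the model with $\psi^*=\psi_0$, in which $s=0$, the reference model. In the model with true value $\psi^*$, put
$$\tilde x=x-s(x),\qquad\tilde V_j^{(t)}=V_j^{(t)}-\lambda_j^to_j.$$
The variables $\tilde x$ and $\tilde V^{(0)}$, over all units and chains, have exactly their reference distribution. The variables $\tilde V^{(t)}$ obey (15) exactly. The coefficient of $g(\theta)$ in (14) becomes
$$\tilde x+\sum_ja_j\tilde V_j^{(t-1)}+\Delta_t,\qquad\Delta_t=s(x)\Big(1-\sum_jc_j\lambda_j^{t-1}\Big).$$
In the new variables, the two models thus differ only through $\Delta_t$. By (13), $|\Delta_t|\le Cp^{-1/2-\zeta}$ for $t\le M$.

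Since $|g|\le1$, adding $\Delta_t$ to the coefficient changes (14) by at most $|\Delta_t|^2/2$ in Kullback–Leibler divergence, whatever the value of $\psi$.

Now apply the chain rule for this divergence to the whole history, including the $\tilde x$, the $\tilde V$ and the procedure's randomization. The procedure's choices are the same functions of the history in both models, and there are at most $p^{1+\zeta}M$ updates. The total divergence is at most
$$Cp^{1+\zeta}M\,p^{-1-2\zeta}=CMp^{-\zeta}\to0.$$
By Pinsker's inequality, the law of $\hat\psi$ is within $o(1)$ of its reference law in total variation, uniformly in the procedure and in $\psi^*$.

*Step 5: conclusion.* The ball $|\psi^*-\psi_0|\le p^{-1/2+2\zeta}$ contains $n_p\to\infty$ points that are more than $2p^{-1/2+\zeta}$ apart. For these points the events $\{|\hat\psi-\psi^*|\le p^{-1/2+\zeta}\}$ are disjoint. One of them has reference probability at most $1/n_p$. By step 4, its probability under the corresponding model tends to zero. $\square$

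**REMARK** Theorem 2 remains true if both blocks are reported in full and $V^{(0)}$ has a known uniform distribution. To see this we use a one-time pad.

Append to each $x$ a table $e_1,\ldots,e_J$ of independent uniform vectors, independent of everything else, with $J=p^4$. Append to the two blocks independent indices $n$ and $n'$, uniform on $\{1,\ldots,J\}$. With $\Phi$ the standard normal distribution function applied coordinatewise, record the auxiliary variables as
$$\big(n,\ \Phi(Y)+e_n\bmod1\big)\qquad\text{and}\qquad\big(n',\ \Phi(V-o)+e_{n'}\bmod1\big).$$
Given the enlarged $x$, this is a one-to-one relabelling of each block. Conditions (i)–(iii) are unchanged, and the starting distribution is uniform.

Until an index is repeated within a unit, the recorded auxiliary variables are distributed as fresh uniform noise, which the procedure could generate itself. The probability of any repetition is at most $p\{p^\zeta(2M+1)\}^2/J\to0$, so the same lower bound applies.
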